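# Gated Relaxation Systems Are Universal for Scale-Space Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Sepulchre identified linear scale-space memories with relaxation systems. We extend this correspondence to nonlinear operators with fading memory. Such a scale-covariant family is order-preserving variation diminishing on a Sobolev ball of inputs if and only if it is a uniform limit, on that ball, of *gated relaxation memories*. These are finite Volterra series in which a positive gain multiplies a sum of exponentially relaxing modes. They diminish the variation of all continuous square-integrable inputs, need no dead zone, and use first-order lags whose rates are fixed in advance. For memories that are Lipschitz in an exponentially weighted norm, $n$ lags give an error $O(\log n/n)$. In the worst case this is optimal up to the logarithm.

## I. Introduction

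A model of a memory is fitted on a limited set of signals and then exposed to others. Some accuracy is bound to be lost. Must the model also lose the properties that made it a memory?

Boyd and Chua showed that operators with fading memory can be approximated by finitely many linear filters followed by a polynomial [2]. Wu and Sepulchre [1], inspired by scale-space theory [3], added two axioms: *scale-covariance* and *order-preserving variation diminishing* (OVD). Their Theorem 1 identifies the linear operators that obey both axioms with the *relaxation systems* of Willems [4]; see [5] for finite-dimensional discrete-time systems. Their Theorem 2 approximates a nonlinear scale-space fading memory, on a Sobolev ball $K$, by first-order lags, a polynomial and a dead zone.

The nonlinear result is less complete than the linear one. The approximant is known to be OVD only on $K$, where the dead zone lets it inherit the signs of the target. Its readout has no relaxation structure, and neither the number of lags nor their rates are controlled.

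Nonlinear relaxation has been approached through convex potentials [6], gradient realizations [7] and completely monotone increments [8]. Here we approach it through Descartes' rule of signs. The paper makes two **contributions**, under the input class and the fading memory assumption of [1].

1. We characterize the scale-space memories on $K$ as the uniform limits of gated relaxation memories. These have polynomial readouts, use the rates $a,2a,\dots,na$, and are OVD on the *whole* input space. The error is bounded explicitly in terms of $n$ (Theorem 1).
2. We show that the bound is optimal up to a logarithm for Lipschitz memories, that rationally independent rates cannot be used instead, and that the gain cannot be omitted (Theorem 2).

## II. Hankel Operators and Sign Patterns

We use the setting of [1]. A *Hankel operator* is the past-to-future map
$$H:L_2(\mathbb R_-)\to L_2(\mathbb R_+)\cap C_b(\mathbb R_+)$$
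of a causal time-invariant operator $L_2(\mathbb R)\to L_2(\mathbb R)\cap C_b(\mathbb R)$ whose input is switched off at time $0$. It is assumed continuous, with $Hu(0)$ bounded on bounded sets. A family $\{H_\tau\}_{\tau>0}$ is *scale-covariant* if
$$H_\tau[u(\cdot/\tau)](t)=H_1u(t/\tau).$$

We identify a past input $u$ with the function $v(r)=u(-r)$ of the age $r\ge0$. Aging is the shift $A_tv(r)=v(r-t)$, with $A_tv(r)=0$ for $r<t$. Writing $\Phi(v)=H_1u(0)$, we have
$$H_1u(t)=\Phi(A_tv).$$
The response to the zero input is constant and square integrable, so $\Phi(0)=0$.

Fix $M_1,M_2>0$ and let
$$K=\{v\in H^1(\mathbb R_+):\|v\|_2\le M_1,\ \|v'\|_2\le M_2\},\qquad K^\#=\{A_tv:v\in K,\ t\ge0\}.$$
Let $K_\tau$ be the dilation of $K$ by $\tau$. For a measurable weight $w:\mathbb R_+\to(0,1]$ tending to $0$ at infinity, the family has *$w$-fading memory* if $\Phi$ is continuous on $K^\#$ for the norm $(\int wv^2)^{1/2}$.

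This notion does not depend on $w$. Indeed, by the Arzelà–Ascoli theorem, a sequence $A_{t_j}v_j$ with $v_j\in K$ has a subsequence along which $v_j\to v\in K$ locally uniformly and $t_j\to t\in[0,\infty]$. That subsequence converges in $L_{2,\rm loc}$ to $A_tv$, or to $0$ if $t=\infty$. Thus $K^\#$ is compact in $L_{2,\rm loc}$. Since $K^\#$ is bounded in $L_2$, local convergence implies weighted convergence, and by compactness the two topologies agree.

We fix a base rate $a>0$ and define
$$\|v\|_*^2=\int_0^\infty e^{-6ar}v(r)^2dr,$$
$$\omega(h)=\sup\{|\Phi(v_1)-\Phi(v_2)|:v_1,v_2\in K^\#,\ \|v_1-v_2\|_*\le h\}.$$
Fading memory is then equivalent to $\omega(h)\to0$ as $h\to0$.

A *word* is a finite alternating string of signs. The *pattern* $\operatorname{pat}(f)$ of a function or sequence with finitely many sign changes is obtained by reading its signs in order, deleting zeros and merging repetitions. The zero signal has the empty pattern. Write $W\preceq W'$ if $W$ is a subsequence of $W'$, that is, if $|W|<|W'|$ or $W=W'$.

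**Definition 1** ([1]). $H$ is *OVD* on a set of continuous inputs if $\operatorname{pat}(Hu)\preceq\operatorname{pat}(v)$ for every input in the set with finitely many sign changes. A scale-covariant family is a *scale-space memory on $K$* if $H_1$ is OVD on $K$. It is a *scale-space memory on all inputs* if $H_1$ is OVD on $L_2\cap C$.

## III. Nonlinear Relaxation

### A. Relaxation Readouts

Consider the first-order lags
$$x_i(v)=ia\int_0^\infty e^{-iar}v(r)\,dr,\qquad i=1,\dots,n.$$
Their free evolution is $x(A_tv)=E_tx(v)$, where $E_t=\operatorname{diag}(e^{-iat})$.

Give the variable $x_i$ the weight $i$. A polynomial $p$ whose monomials all have weight $b$ satisfies
$$p(E_tx)=e^{-abt}p(x).$$
It may depend nonlinearly on the past, but it relaxes as a single exponential. We call it a *mode of weight $b$*. Such functions are eigenfunctions of the Koopman operator [10].

**Definition 2** (Relaxation Readout). A sum $P=p_0+\dots+p_k$ of modes of weights $0<b_0<\dots<b_k$ is a *relaxation readout* if
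$$\operatorname{pat}\big(p_k(x(v)),\dots,p_0(x(v))\big)\preceq\operatorname{pat}(v)\tag{1}$$
for every $v\in L_2\cap C$ with finitely many sign changes.

Thus the modes, read from fast to slow, show only signs that occur in the input, read from recent to remote.

**Remark 1.** A linear readout $\sum w_ix_i$ satisfies (1) exactly when all $w_i\ge0$, by the variation diminishing property of the Laplace transform [9]. These are the classical relaxation systems with the given rates. In general, (1) makes the response to a nonnegative input completely monotone. This is the non-incremental property in [8, Remark 1].

### B. Gated Relaxation Memory

**Definition 3.** A *gated relaxation memory* with $n$ lags is a family
$$\overline H_\tau u(t)=G(x_\tau(t))\,P(x_\tau(t)),\qquad x_\tau^i(t)=\frac{ia}{\tau}\int_{-\infty}^0e^{-ia(t-s)/\tau}u(s)\,ds,$$
where $P$ is a relaxation readout and the gain $G$ is a polynomial that is positive on $\mathbb R^n$.

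**Lemma 1.** *Every gated relaxation memory is a scale-space memory on all inputs and has fading memory.*

## IV. Nonlinear Scale-Space Memory and Universal Approximation

Accuracy on $K$ does not control signs outside $K$, even with a dead zone $D_\delta(y)=\operatorname{sgn}(y)\max(|y|-\delta,0)$.

**Example 1.** For small $\gamma,\delta>0$, the readout $D_\delta(x_1-\gamma x_1^3)$ approximates a single lag on $K$ and is OVD there. Yet large positive inputs produce negative outputs.

Large amplitudes are only part of the difficulty. An input outside $K$ with few sign changes may reach the same state as an oscillating input in $K$, and the readout must then respond to both in the same way. We are led to ask:

> *Can a scale-space memory on $K$ be approximated by finite Volterra series that are scale-space memories on all inputs, and how many lags does this take?*

Define the error
$$\operatorname{err}(\overline H)=\sup_{\tau>0}\ \sup_{u\in K_\tau}\ \sup_{t\ge0}|\overline H_\tau u(t)-H_\tau u(t)|.$$

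**Theorem 1.** *There is a constant $C_*$, depending only on $a,M_1,M_2$, such that the following statements are equivalent for every scale-covariant family $\{H_\tau\}$ of Hankel operators with fading memory.*

1. *The family is a scale-space memory on $K$.*
2. *For every $\epsilon>0$, some gated relaxation memory satisfies $\operatorname{err}(\overline H)<\epsilon$.*
3. *For every $n\ge2$ and every*
$$\epsilon>3\,\omega\!\left(C_*\frac{\log n}{n}\right),$$
*some gated relaxation memory with $n$ lags satisfies $\operatorname{err}(\overline H)<\epsilon$.*

**Remark 2.** The target need only be OVD on $K$, while the approximant is OVD on all inputs. Theorem 2 of [1] also asserts that, on $K_\tau$, the approximant has no more sign changes than the target. To recover this, apply their dead zone: $D_\epsilon\circ\overline H_\tau$ has error below $2\epsilon$ and, on $K_\tau$, has the sign of the target wherever it is nonzero. It remains OVD on all inputs.

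Taking $a=\beta/6$ in Theorem 1 gives the following count.

**Corollary 1.** *Let $\{H_\tau\}$ be a scale-space memory on $K$ whose functional $\Phi$ is Lipschitz on $K^\#$ for the weight $w(r)=e^{-\beta r}$, $\beta>0$. As $\epsilon\to0$, it is approximated within $\epsilon$ by a gated relaxation memory with $O(\epsilon^{-1}\log\epsilon^{-1})$ lags.*

The next result limits how far Theorem 1 can be strengthened.

**Theorem 2.** *The functional $\Phi_+(v)=\|\max(v,0)\|_*$ defines a scale-space memory on all inputs with $\omega(h)\le h$. There is $c=c(a,M_1,M_2)>0$ such that the following hold for all $n\ge1$.*

1. *For any linear functionals $\ell_1,\dots,\ell_n$ and any function $g$,*
$$\sup_{v\in K}|\Phi_+(v)-g(\ell_1(v),\dots,\ell_n(v))|\ge c/n.$$
2. *Take $n$ lags whose rates are linearly independent over $\mathbb Q$. Every polynomial readout of these lags that is OVD on $K$ has error at least $c$ for the target $\Phi_+$.*

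*Moreover, some scale-space fading memory is not a uniform limit on $K$ of relaxation readouts without gain.*

## V. Conclusion and Future Research

Under fading memory, the correspondence between scale-space memory and relaxation extends to nonlinear operators, up to a positive gain and a uniform limit on $K$. For Lipschitz memories, enforcing the axioms on all inputs increases the worst-case number of lags by at most a logarithmic factor.

We do not know whether this factor can be removed. Our proof also gives no bound on the degrees of $G$ and $P$. Such a bound would be the next step toward using these models in identification.

## VI. Proofs

Throughout, $\mathcal P_m$ denotes the real univariate polynomials of degree at most $m$. The positive constants $C,c$ depend only on $a,M_1,M_2$. By scale-covariance we take $\tau=1$. We also take $a=1$, since a change of time unit only alters $M_1,M_2$ and multiplies $\|\cdot\|_*$ by a constant.

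### A. Proof of Lemma 1

Each lag maps $L_2(\mathbb R)$ boundedly into the Banach algebra $L_2\cap C_b$, and $GP$ has no constant term. Hence $\overline H_\tau$ is a Hankel operator. Scale-covariance follows by a change of variable. Fading memory holds because each $x_i$ is continuous on $K^\#$.

The free response of $P$ is $\sum_jp_j(x(v))e^{-b_jt}$. Suppose it is not identically zero. By Descartes' rule, it has at most as many sign changes on $\mathbb R$ as the sequence in (1). As $t\to-\infty$, it has the sign of the first nonzero term of that sequence. Its pattern on $\mathbb R$, and hence on $\mathbb R_+$, is therefore $\preceq\operatorname{pat}(v)$. The gain does not alter signs. ∎

### B. What Finitely Many Lags Determine

Put $s=e^{-2r}\in(0,1]$ and $F_v(s)=e^{-r}v(r)$. Increasing age corresponds to decreasing $s$. For $j\ge0$,
$$\int_0^1s^jF_v\,ds=\frac{2x_{2j+3}(v)}{2j+3},\qquad\int_0^1s^j\sqrt s\,F_v\,ds=\frac{2x_{2j+4}(v)}{2j+4}.\tag{2}$$
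Also $\|v\|_*\le\|\sqrt sF_v\|_2\le\|F_v\|_2$.

Suppose $v=A_tv_0$ with $v_0\in K$, and let $s_0=e^{-2t}$. Then $F_v$ vanishes for $s>s_0$. On $[0,s_0]$ it is absolutely continuous, with $F_v(0)=0$ and
$$\int_0^{s_0}|F_v'|^2ds=\tfrac12\|v_0'-v_0\|_2^2\le C.$$
In particular $|F_v(s)|\le C\sqrt s$, so the derivative of $\sqrt sF_v$ is also bounded in $L_2(0,s_0)$.

The first lemma says that either the odd or the even lags locate an element of $K^\#$.

**Lemma 2.** *Let $D\ge1$. If $v_1,v_2\in K^\#$ have the same lags $x_3,x_5,\dots,x_{2D+3}$, or the same lags $x_4,x_6,\dots,x_{2D+4}$, then $\|v_1-v_2\|_*\le C/D$.*

*Proof.* Let $g$ be $F_{v_1}-F_{v_2}$ or $\sqrt s(F_{v_1}-F_{v_2})$, respectively. Map the larger of the two intervals $[0,s_0]$ affinely onto $[-1,1]$. This increases the $L_2$ norm of $g$ and decreases that of $g'$. Now $g\perp\mathcal P_D$ by (2). It is absolutely continuous apart from at most one jump, of size $|J|\le C$ at some $s_1\in(-1,1)$, and $\|g'\|_2\le C$. It suffices to prove $\|g\|_2\le C/D$.

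Let $\psi(s)=\sqrt{1-s^2}$ and let $\ell_j$ be the orthonormal Legendre polynomials. The polynomials $q_j=\ell_j'/\sqrt{j(j+1)}$, $j\ge1$, are orthonormal for the weight $\psi^2$. Legendre's equation and integration by parts give
$$\sqrt{j(j+1)}\int g\ell_j=\alpha_j+\beta_j,\qquad\alpha_j=\int g'q_j\psi^2,\qquad\beta_j=J\psi(s_1)^2q_j(s_1).$$
By Bessel's inequality $\sum\alpha_j^2\le C$. Hence
$$\|g\|_2^2\le\frac C{D^2}+2\sum_{j>D}\frac{\beta_j^2}{j(j+1)}.$$

The numbers $\beta_j/\sqrt{j(j+1)}$, $j\ge1$, are Legendre coefficients of $J\mathbf 1_{(s_1,1]}$, so their squares sum to $J^2\psi(s_1)^2/2$. This settles the case $\psi(s_1)\le1/D$.

Otherwise we use the Christoffel function estimate for a Jacobi weight [12, Section 6.3]:
$$\sum_{j=1}^mq_j(s)^2\asymp m\,(\psi(s)+1/m)^{-3}\quad\text{uniformly for }m\ge1,\ |s|\le1.$$
Since $\beta_j=-\alpha_j$ for $j\le D$, it gives, for $m\ge D$,
$$\sum_{j\le m}\beta_j^2\le C\frac mD\sum_{j\le D}\beta_j^2\le C\frac mD.$$
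Summing over the blocks $2^iD<j\le2^{i+1}D$ yields $\sum_{j>D}\beta_j^2/j^2\le C/D^2$. ∎

The second lemma says that moments detect the significant sign changes. Testing a function against polynomials with prescribed signs is a classical device, which also underlies copositive approximation [11]. We need a degree bound that holds however the prescribed zeros cluster.

**Lemma 3.** *There are constants $C_0\ge1$ and $C_1$ with the following property. Let $k\ge4$ be an integer, $h=1/k$ and $v\in K^\#$. There exists $v^\circ\in K^\#$ with*
$$\|v-v^\circ\|_*\le C_1h,\qquad|\operatorname{pat}(v^\circ)|\le k,$$
*for which the following holds.*

*Let $\lambda\ge1$, and let $R\in\mathcal P_k\setminus\{0\}$ have at most $e$ zeros in $\operatorname{Re}s>-\lambda$, counted with multiplicity. Let $W$ be the word of length $e+1$ whose last letter is the sign of $R$ just to the right of $-\lambda$. If*
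$$\int_0^1RUF_v\,ds\ge0\tag{3}$$
*for every polynomial $U\ge0$ on $\mathbb R$ of degree at most $C_0k\log k$, then $\operatorname{pat}(v^\circ)\preceq W$.*

*Proof. Step 1: removing small oscillations.* Write $F=F_v$. For $y\in[0,s_0]$, put
$$\mathcal M(y)=\sup_{\rho\ge h}\frac1\rho\int_{[y-\rho,y+\rho]\cap[0,s_0]}|F'|.$$
The Hardy–Littlewood maximal inequality gives $\|\mathcal M\|_2\le C$. Call $y$ *robust* if $|F(y)|>2h\mathcal M(y)$. At a robust point,
$$\left|\frac{F(s)}{F(y)}-1\right|<\frac{\max(h,|s-y|)}{2h},\qquad s\in[0,s_0].\tag{4}$$
Thus $y$ is more than $2h$ away from every zero of $F$ in $[0,s_0]$, including $0$.

Keep $F$ on the components of $\{F\ne0\}$ that contain a robust point, and set it to zero elsewhere. At most $k$ components are kept. Erasing the others increases neither $\|v_0\|_2$ nor $\|v_0'\|_2$, so the result is $F_{v^\circ}$ for some $v^\circ\in K^\#$. Since $|F-F_{v^\circ}|\le2h\mathcal M$, we have $\|v-v^\circ\|_*\le C_1h$.

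*Step 2: a point of wrong sign with few zeros nearby.* Suppose $\operatorname{pat}(v^\circ)\not\preceq W$. Then $\operatorname{pat}(v^\circ)$ contains the opposite word $-W$, and $e<k$. Changing the signs of both $R$ and $v$ if needed, assume that $W$ ends with $+$. There are then robust points $y_0<\dots<y_e$, more than $2h$ apart, with $\operatorname{sgn}F(y_j)=-(-1)^j$.

Call the real parts of the zeros of $R$ in $\operatorname{Re}s>-\lambda$ *marks*, counted with multiplicity. Choose $z_j\in[y_j-h/2,y_j]$ as far as possible from the marks. Put $z_{-1}=-\infty$ and $z_{e+1}=\infty$. For $0\le l\le e+1$, let $\nu_l$ be the number of marks in the gap $(z_{l-1},z_l)$. Define
$$d_j=\nu_0+\dots+\nu_j-j,\qquad I=\{0\le j\le e:d_j\text{ is even}\}.$$
Nonreal zeros come in conjugate pairs, so
$$R(z_j)F(y_j)<0\qquad\text{for }j\in I.\tag{5}$$
We have $d_0\ge0\ge d_e$ and $d_j\ge d_{j-1}-1$. Hence some $d_j$ vanishes, and $I\ne\emptyset$.

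Let $\mathcal E=\sum_l\max(\nu_l-1,0)$, and let $e_0$ be the number of empty gaps with $1\le l\le e$. From $e\ge\sum\nu_l\ge\mathcal E+e-e_0$ we get $\mathcal E\le e_0$. For each such empty gap, one of $l-1,l$ lies in $I$. Therefore $\mathcal E\le2|I|$.

Set $\gamma_{jl}=\log k$ if $l\in\{j,j+1\}$, and $\gamma_{jl}=1/|l-j|$ otherwise. All row and column sums of this array are at most $C\log k$. Thus
$$\sum_{j\in I}\sum_l\gamma_{jl}\nu_l\le C(|I|+\mathcal E)\log k\le3C|I|\log k.$$
Fix $j\in I$ with $\sum_l\gamma_{jl}\nu_l\le3C\log k$, and write $z=z_j$, $y=y_j$.

Then $\nu_j+\nu_{j+1}\le3C$, so $[y-h/2,y]$ contains boundedly many marks. By its choice, $z$ is at distance at least $ch$ from every mark, for some $c\le1/2$. Each gap with $l\notin\{j,j+1\}$ is at distance at least $|l-j|h/2$ from $z$. The zeros with $\operatorname{Re}s\le-\lambda$ are at distance at least $1$. Summing over all zeros with multiplicity,
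$$\sum_{R(\zeta)=0}\Big(1+\frac1{|z-\zeta|}\Big)\le Ck\log k.\tag{6}$$

*Step 3: one bounded factor for each zero.* Let $T_m$ be the Chebyshev polynomial. For a zero $\zeta$, let $m$ be the least odd integer with $m\ge2+2/|z-\zeta|$. We construct a real polynomial $S_\zeta$ of degree at most $20m$ with
$$S_\zeta(z)=1,\qquad|S_\zeta|\le1\text{ on }[z-1,z+1].$$

If $\zeta$ is real, consider the odd polynomial $\phi(x)=T_m(x)^2/x$. Since $T_m^2=1$ at $\sin(\pi/2m)$, a maximizer $\chi$ of $\phi$ on $[0,1]$ satisfies $0<\chi\le2/m$. Take
$$S_\zeta(s)=\frac1{\phi(\chi)}\,\phi\Big(\chi\frac{s-\zeta}{z-\zeta}\Big).$$
For $|s-z|\le1$ the argument lies in $[-1,1]$, which gives the bound. This factor is $(s-\zeta)/(z-\zeta)$ times a polynomial nonnegative on $\mathbb R$.

For a nonreal pair $\zeta,\bar\zeta$, put $B(s)=T_m\big((s-z)/(m|\zeta-z|)\big)$. Then $B(z)=0$ and $|B|\le1$ on $[z-1,z+1]$. We have $|T_m'(0)|=m$, and the positive zeros of $T_m$ are $\sin(i\pi/m)\ge2i/m$ for $1\le i<m/2$. Factoring $T_m$ therefore gives
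$$|B(\zeta)|\ge\prod_{i\ge1}\Big(1-\frac1{4i^2}\Big)=\frac2\pi>\frac12.$$
For real $s$, take
$$S_\zeta(s)=\big|1-B(s)^2/B(\zeta)^2\big|^2\,(1-B(s)^2)^8.$$
This is a nonnegative polynomial divisible by $(s-\zeta)(s-\bar\zeta)$. On $[z-1,z+1]$ it is at most $(1+4B^2)^2(1-B^2)^8\le1$.

*Step 4: the test polynomial.* Let $S$ be the product of these factors, one for each real zero and each conjugate pair, with multiplicity. By (6), $\deg S\le Ck\log k$. Let $m$ now be the least odd integer above $C_2k\log k$, where the constant $C_2$ is large enough that $m\ge\deg S$. Put
$$V(s)=S(s)\left(\frac{T_m(s-z)}{m(s-z)}\right)^4.$$
Then $\deg V\le5m$, and $V=RU/R(z)$ for a polynomial $U\ge0$ on $\mathbb R$. Moreover $V(z)=1$ and
$$|V(s)|\le\min\{1,(m|s-z|)^{-4}\}\quad\text{on }[z-1,z+1]\supset[0,1].$$
Bernstein's inequality gives $|V'|\le10m$ for $|s-z|\le1/2$. Hence $V\ge1/2$ on $[z-1/(20m),z]$. For large $C_2$, this interval lies in $[0,s_0]\cap(z-ch,z+ch)$.

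On the latter set, $V\ge0$ because $R$ has no zero there, and $F/F(y)\ge1/2$ by (4). For $|s-z|\ge ch$, (4) gives $|F(s)/F(y)|\le C|s-z|/h$. Recall that $F=0$ beyond $s_0$. Consequently
$$\frac1{F(y)}\int_0^1VF\,ds\ge\frac1{80m}-\frac C{m^4h^3}>0$$
when $C_2$ is large enough. By (5), $\int RUF<0$. This contradicts (3) once $C_0$ is chosen so that $5m\le C_0k\log k$. ∎

### C. Proof of Theorem 1

Statement 3) implies 2) because $\omega(h)\to0$.

Assume 2), and let $v\in K$ have finitely many sign changes. Any finite sequence of nonzero signs of $H_1u$ is shared, at the same times, by a sufficiently accurate approximant. Lemma 1 then gives $\operatorname{pat}(H_1u)\preceq\operatorname{pat}(v)$. This proves 1).

Assume 1). For an integer $k\ge4$, set
$$h=1/k,\qquad D=k+\lceil C_0k\log k\rceil\ge2k,\qquad n=n_k=2D+4.$$
Enlarge $C_1$ so that the bound in Lemma 2 is also at most $C_1h$. We shall construct an approximant with $n_k$ lags for every $\epsilon>3\omega(C_1h)$.

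This suffices for 3). For a general $n\ge n_4$, take the largest $k$ with $n_k\le n$ and ignore the remaining lags. Then $1/k\le C\log n/n$. For $2\le n<n_4$, take $P=0$ and choose $C_*$ so that $C_*\log n/n\ge M_1$.

Fix $\delta$ with $\omega(C_1h)<\delta<\epsilon/3$.

*Step 1: a continuous readout.* Write $\xi=(x_3,x_5,\dots,x_{2D+3})$ and $X=\xi(K^\#)$. By Lemma 2 and compactness, each point $\xi(v_0)$ of $X$ has a neighborhood such that $|\Phi(v)-\Phi(v_0)|<\delta$ for all $v\in K^\#$ with $\xi(v)$ in that neighborhood. A partition of unity yields a continuous $f:X\to\mathbb R$ with
$$|f(\xi(v))-\Phi(v)|<\delta,\qquad v\in K^\#.\tag{7}$$
Let $X^*=\{\xi\in X:|f(\xi)|\ge2\delta\}$. If $X^*$ is empty, $P=0$ works. Otherwise it is a nonempty compact set, and $0\notin X^*$ by (7). Our aim is a relaxation readout that has the sign of $f$ over $X^*$.

Let $d=3\cdot5\cdots(2D+3)$ and
$$\eta(\xi)=\big(x_l^{d/l}\big)_{l=3,5,\dots,2D+3}.$$
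This is an odd homeomorphism of $\mathbb R^{D+1}$, and $\eta(E_t\xi)=e^{-dt}\eta(\xi)$. With $|\cdot|$ the Euclidean norm, put
$$\varrho=\min_{X^*}|\eta|>0,\qquad\Sigma=\{\xi:|\eta(\xi)|=\varrho\}.$$
Each orbit $\{E_t\xi:t\in\mathbb R\}$ with $\xi\ne0$ meets $\Sigma$ at one point $\theta(\xi)$, which depends continuously on $\xi$. For $\xi\in X^*$, this point is reached at a time $t\ge0$.

*Step 2: a word attached to each orbit.* For $\theta\in\Sigma$, define linear functionals on $\mathcal P_D$ by
$$L_\theta(s^j)=\frac{2\theta_{2j+3}}{2j+3},\qquad\Lambda_\theta(U)=L_\theta\Big((1+s)^DU\big(\tfrac s{1+s}\big)\Big).$$
The substitution is invertible on $\mathcal P_D$, so $\Lambda_\theta\ne0$. If $\theta=E_t\xi(v)$ with $v\in L_2$ and $t\in\mathbb R$, then (2) gives
$$\Lambda_\theta(U)=\lambda^{-D-3/2}\int_0^1(s+\lambda)^DU\Big(\frac s{s+\lambda}\Big)F_v(s)\,ds,\qquad\lambda=e^{2t}.\tag{8}$$

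Call a nonzero $Q\in\mathcal P_k$ a *certificate* for $\theta$ if $\Lambda_\theta(QU)\ge0$ for every $U\in\mathcal P_{D-k}$ that is nonnegative on $[0,1]$. Let $Z\subset\Sigma$ be the set of points having a certificate of the form
$$Q_*(\sigma)=\pm\prod_{i=1}^k(\sigma-\sigma_i),\qquad\sigma_i\in[0,1].$$
The set $Z$ is closed and symmetric.

Let $\operatorname{wd}(Q)$ be the word of length $\deg Q+1$ that starts with the sign of the leading coefficient of $Q$, and let $\operatorname{wd}(0)$ be empty. For $1\le|W|\le k+1$, the set
$$B_W=\{Q\in\mathcal P_k:\operatorname{wd}(Q)\preceq W\}$$
is a closed half-space of $\mathcal P_{|W|-1}$. In particular, it is convex.

We claim that, for $\theta\in Z$, all certificates of least degree have the same leading sign. Otherwise a positive combination of two of them would have lower degree, and so would be zero. Both $Q$ and $-Q$ would then be certificates of least degree, and $\Lambda_\theta$ would vanish on $Q\mathcal P_{D-k}$. There are two cases.

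- Suppose $Q=(\sigma-\sigma_0)Q_1$ with $\sigma_0\in[0,1]$. Then $\Lambda_\theta(Q_1U)=U(\sigma_0)\Lambda_\theta(Q_1)$. One of $\pm Q_1$ is therefore a certificate, contrary to minimality.
- Suppose $Q$ has no zero in $[0,1]$, say $Q>0$ there. Since $k\le D-k$, we have $\Lambda_\theta(Q_*Q)=0$. For $U\in\mathcal P_{D-k}$, both $Q\pm\gamma U$ are nonnegative on $[0,1]$ when $\gamma>0$ is small, so $\Lambda_\theta(Q_*U)=0$. As $Q$ and $Q_*$ are coprime, $\mathcal P_D=Q\mathcal P_{k-1}+Q_*\mathcal P_{D-k}$. Hence $\Lambda_\theta=0$, a contradiction.

For $\theta\in Z$ we may thus define $\kappa(\theta)=\operatorname{wd}(Q)$, where $Q$ is any certificate of least degree. Then $\kappa(-\theta)=-\kappa(\theta)$. The set
$$Z_W=\{\theta\in Z:\kappa(\theta)\preceq W\}$$
consists of the points of $Z$ with a unit-norm certificate in $B_W$, so it is closed. The word $\kappa$ has two further properties.

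**(a)** *If $v\in L_2\cap C$ has pattern $W$ with $|W|\le k+1$, and $\xi(v)\ne0$, then $\theta(\xi(v))\in Z_W$.*

To see this, take $\lambda$ as in (8). Place one zero of $Q$ at the image of each sign change of $F_v$ under the increasing map $s\mapsto s/(s+\lambda)$. This gives $Q$ with $\operatorname{wd}(Q)=W$ and $Q(s/(s+\lambda))F_v(s)\ge0$. By (8), both $Q$ and $\sigma^{k-\deg Q}Q$ are certificates.

**(b)** *If $v\in K^\#$, $t\ge0$ and $\theta=E_t\xi(v)\in Z$, then $\operatorname{pat}(v^\circ)\preceq\kappa(\theta)$.*

Here $\lambda\ge1$. Let $Q$ be a certificate of least degree $e$, with leading coefficient $q_e$, and write
$$R(s)=(s+\lambda)^kQ\Big(\frac s{s+\lambda}\Big)=(s+\lambda)^{k-e}\widehat Q(s).$$
Then $\deg\widehat Q\le e$, and $\widehat Q(-\lambda)=(-\lambda)^eq_e$ has the sign of the last letter of $\kappa(\theta)$. Every $U\in\mathcal P_{D-k}$ that is nonnegative on $\mathbb R$ equals $(s+\lambda)^{D-k}\widetilde U(s/(s+\lambda))$ for some $\widetilde U\in\mathcal P_{D-k}$ nonnegative on $[0,1]$. Thus (8) implies (3), and Lemma 3 gives (b).

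*Step 3: matching the signs of the target.* Let $\theta\in\theta(X^*)$, and let $O_\theta$ be the intersection of its orbit with $X^*$. The earliest point of this compact set is $\xi(v)$ for some $v\in K^\#$. Every point of $O_\theta$ is then $\xi(A_tv)$ for some $t\ge0$.

At such a point, (7) shows that $\Phi(A_tv)$ has the sign of $f$ and modulus greater than $\delta$. Since $\|A_tv-A_tv^\circ\|_*\le C_1h$, the number $\Phi(A_tv^\circ)$ has the same sign. The response to $v^\circ$ is a tail of the response to an input in $K$ with the same pattern. By assumption 1), the pattern $W_\theta$ of $f$ along $O_\theta$ therefore satisfies $W_\theta\preceq\operatorname{pat}(v^\circ)$. Hence $|W_\theta|\le k$, and (b) gives
$$W_\theta\preceq\kappa(\theta)\qquad\text{if }\theta\in Z.$$

Along the orbit, $|\eta|^2$ decreases strictly. The positive and negative parts of $O_\theta$ are disjoint compact sets. Placing one zero between consecutive sign blocks gives a polynomial $Q_\theta$ with $\operatorname{wd}(Q_\theta)=W_\theta$ and
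$$Q_\theta(|\eta(\xi)|^2)f(\xi)>0\qquad\text{on }O_\theta.$$
By compactness of $X^*$, the same inequality holds on $O_{\theta'}$ for $\theta'$ in a neighborhood of $\theta$. Shrink this neighborhood so that it misses each of the finitely many closed sets $Z_W$ that do not contain $\theta$.

Combine the polynomials $Q_\theta$ by a subordinate partition of unity. Since each $B_W$ is convex, we obtain a continuous map $\theta\mapsto c_\theta\in\mathcal P_k$ on $\theta(X^*)$ with
$$c_{\theta(\xi)}(|\eta(\xi)|^2)f(\xi)>0\qquad(\xi\in X^*),\tag{9}$$
$$\operatorname{wd}(c_\theta)\preceq\kappa(\theta)\qquad(\theta\in Z).\tag{10}$$
By (9), $c_\theta\ne0$. We identify it with its coefficient vector and normalize it to length one.

*Step 4: breaking the symmetry.* Our modes will be odd in $\xi$, whereas the target need not be odd. The even lags resolve this conflict.

Let $\Delta=2\cdot n!$ and $N(x)=\sum_{i=1}^nx_i^{\Delta/i}$. For $x\ne0$, let $\mu(x)$ be the vector of all monomials of weight $\Delta$, divided by $N(x)$. It is invariant under $E_t$ and lies in a cube $\Omega$ with sides $[-1,1]$. Define the compact set
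$$Y=\{(\theta(\xi(v)),\mu(x(v))):v\in K^\#,\ \xi(v)\in X^*\}\subset\Sigma\times\Omega$$
and the involution $\iota(\theta,\mu)=(-\theta,\mu)$. We claim that $Y\cap\iota Y=\emptyset$.

Suppose not. After aging one of the two inputs concerned, we obtain $v,\hat v\in K^\#$ whose states $x,\hat x$ satisfy
$$\xi(v)\in X^*,\qquad\xi(\hat v)=-\xi(v),\qquad\mu(\hat x)=\mu(x).$$
Choose an odd $l\ge3$ with $x_l\ne0$. The monomial $x_l^{\Delta/l}$ shows that $N(\hat x)=N(x)$. For even $i$, the monomial $x_i^lx_l^{\Delta/l-i}$ then shows that $\hat x_i=x_i$, because $l$ is odd and $\Delta/l-i$ is even.

Lemma 2 for the odd lags gives $\|v+\hat v\|_*\le C_1h$, and for the even lags it gives $\|v-\hat v\|_*\le C_1h$. Thus $\|v\|_*\le C_1h$ and $|\Phi(v)|<\delta$. By (7), this contradicts $\xi(v)\in X^*$.

*Step 5: an odd extension without zeros.* Set $c(\theta,\mu)=c_\theta$ on $Y$. By Step 4, it extends continuously to $\iota Y$ through the rule $c\circ\iota=-c$. We extend it successively to the closed sets
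$$Y_e=Y\cup\iota Y\cup\big(\{\theta\in Z:|\kappa(\theta)|\le e\}\times\Omega\big),\qquad0\le e\le k+1,$$
preserving continuity, oddness, unit length and (10).

Suppose $c$ is defined on $Y_e$, with $e\le k$, and let $W$ be the word of length $e+1$ starting with $+$. On $Y_e\cap(Z_W\times\Omega)$, the map takes values among the unit vectors of $B_W$. These form a closed hemisphere, which is homeomorphic to a cube of dimension $e$. Tietze's theorem therefore extends $c$ to $Z_W\times\Omega$ with values in that hemisphere.

Define $c$ on $Z_{-W}\times\Omega$ by oddness. The definitions agree on the overlap, because $|\kappa|\le e$ on $Z_W\cap Z_{-W}$. At every new point $\kappa=\pm W$, so (10) persists. At the end, $c$ is defined on the compact set $Y_{k+1}\supset Z\times\Omega$.

*Step 6: polynomial modes.* The coefficient pattern of a polynomial, read from the top, is a subsequence of its word. Hence (10) gives
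$$\operatorname{pat}(c_k,\dots,c_0)\preceq W\qquad\text{on }Z_W\times\Omega.\tag{11}$$
We make this stable under perturbation by the usual Gaussian smoothing. The matrix $\Gamma=(\gamma^{(i-j)^2})_{i,j=0}^k$ is strictly totally positive for $0<\gamma<1$, and tends to the identity as $\gamma\to0$.

We use the strict variation diminishing theorem [9, Chapter 5], [13, Chapter 3] in the following form. If $\Gamma$ is strictly totally positive and $c\ne0$, then, however signs are assigned to the zero entries of $\Gamma c$, the result has no more sign changes than $c$. If the numbers are equal, the result starts with the sign of the first nonzero entry of $c$. It follows that every vector near $\Gamma c$ has pattern $\preceq\operatorname{pat}(c)$.

Choose $\gamma$ so small that (9) still holds for $\Gamma c$ on $Y$. By compactness, every map sufficiently close to $\Gamma c$, uniformly on $Y_{k+1}$, satisfies both (9) on $Y$ and (11) for all $W$. By the Weierstrass theorem, there is such a map $\beta=(\beta_0,\dots,\beta_k)$ that is polynomial in the coordinates $(\eta(\theta)/\varrho,\mu)$. Since $\Gamma c$ is odd, we may replace $\beta$ by its odd part in $\eta$ without increasing the error.

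Let $L$ be an odd upper bound for the total degree of $\beta$, and write $\eta=\eta(\xi)$. Define
$$p_j(x)=|\eta|^{L+2j}N(x)^L\,\beta_j\Big(\frac\eta{|\eta|},\mu(x)\Big),\qquad P=\sum_{j=0}^kp_j.$$
Every monomial of $\beta_j$ has odd degree in its first argument. All denominators therefore cancel, and only even powers of $|\eta|$ remain. Thus $p_j$ is a polynomial in $x$ that vanishes when $\xi=0$. It is a mode of weight
$$b_j=d(L+2j)+\Delta L,$$
which is positive and increasing in $j$.

Condition (1) is trivial if $\xi(v)=0$ or $|\operatorname{pat}(v)|>k+1$. In all other cases it follows from (a) and from (11) for $\beta$. So $P$ is a relaxation readout. By (9) for $\beta$,
$$P(x(v))f(\xi(v))>0\qquad\text{if }v\in K^\#\text{ and }\xi(v)\in X^*.$$

*Step 7: the gain.* On the compact set $x(K^\#)$, define
$$g(x)=\begin{cases}D_{2\delta}(f(\xi))/P(x),&|f(\xi)|\ge2\delta,\\0,&|f(\xi)|\le2\delta.\end{cases}$$
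The two formulas agree on the overlap of their closed domains, so $g$ is continuous and nonnegative. By (7),
$$|g(x(v))P(x(v))-\Phi(v)|<3\delta,\qquad v\in K^\#.$$
Approximate $\sqrt g$ uniformly by a polynomial $q$, and put $G=q^2+\gamma'$ with $\gamma'>0$ small. Since $3\delta<\epsilon$, we can arrange that
$$\sup_{v\in K^\#}|G(x(v))P(x(v))-\Phi(v)|<\epsilon.$$
The left side is $\operatorname{err}(\overline H)$. ∎

### D. Proof of Theorem 2

The free response of $\Phi_+$ is $e^{-3t}\Phi_+(v)$. It is nonnegative, and it is nonzero only if $v$ is positive somewhere. Hence it is OVD. The square of the whole-line output is the convolution of $\max(u,0)^2\in L_1$ with a bounded integrable kernel, so that output lies in $L_2\cap C_b$. Finally, $\Phi_+$ is $1$-Lipschitz for $\|\cdot\|_*$.

For 1), we use the standard dimension argument for widths [14]. The span of the functions $\sin(j\pi r)\mathbf 1_{[0,1]}$, $1\le j\le n+1$, contains some $v\ne0$ annihilated by all the $\ell_i$. Normalize it so that
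$$\|v\|_2=\frac{\min(M_1,M_2)}{\pi(n+1)}.$$
Then $\pm v\in K$, and $\max(\Phi_+(v),\Phi_+(-v))\ge e^{-3}\|v\|_2/\sqrt2$. The approximant takes the same value at $v$, $-v$ and $0$, so its error is at least half this number.

For 2), take $v_0=-\gamma\sin(2\pi r)\mathbf 1_{[0,1]}$ and $v_1=-|v_0|$, with $\gamma>0$ fixed so that both lie in $K$. Their patterns are $(-,+)$ and $(-)$. Every lag of positive rate is negative on both inputs.

If the readout is zero, its error is at least $\Phi_+(v_0)>0$. Otherwise, rational independence makes its monomials decay at distinct rates. The slowest one determines the sign of both responses for large $t$, and has the same sign for both. OVD at $v_1$ forces this sign to be negative. The response to $v_0$ then cannot be positive at $t=0$, because $(+,-)\not\preceq(-,+)$. The error is again at least $\Phi_+(v_0)$.

For the last assertion, fix a nonzero $v\ge0$ in $K$, and put $\gamma=2/x_1(v)$. The readout $\tanh(\gamma x_1)$ is Lipschitz and has the sign of $x_1$, so it defines a scale-space fading memory. Its response to $v$ is $\tanh(2e^{-t})$, which is strictly concave near $t=0$. By (1), the response of any relaxation readout to $v$ is a nonnegative combination of decaying exponentials, and hence convex. Uniform limits preserve convexity. ∎
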